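# Revenue under Market Shrinkage without Winner Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller facing a shrinking market must choose an auction before learning which of her potential buyers remain. Balcan, Prasad, and Sandholm (NeurIPS 2022) proved a revenue guarantee for combinatorial auctions in which each of $n$ known bidders participates independently with probability $p$. Their proof counts the nodes of a graph called the winner diagram, analyzes a randomized auction, and then learns an auction from samples. We give a short proof that needs none of these steps. By deleting bidders one at a time, we show that the fraction of welfare promised by their theorem is at most $p^n$, the probability that every bidder participates. It is therefore enough to run an auction that is optimal for the full market. The resulting algorithm is deterministic and has no additive error.

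## 1 Introduction

When demand for a product declines, a seller may know her former customers well and still not know which of them will return. Balcan, Prasad, and Sandholm [2] model this by a known set $S$ of $n$ bidders, each of whom joins the actual market $S_0$ independently with probability $p$. The seller commits in advance to a mechanism from a class $\mathcal M$. Her expected revenue is compared with $W(S)$, the optimal welfare of the full market.

Their main result [2, Theorem 1.1] involves the fraction

$$\beta=\frac{p^2}{k^{1+\log_{1/\gamma}(4/p)}}.$$

Here $k$ bounds the number of bidders who determine revenue, and $\gamma<1$ measures the effect of losing one of them. The result says that for a sufficiently rich $(d,h)$-delineable class, a mechanism with expected revenue $\Omega(\beta)W(S)-\varepsilon$ can be found with probability $1-\delta$ in time $NhT+(Nh)^{O(d)}$. In this bound $T$ is the time needed to generate one delineating hyperplane, and $N=O(\varepsilon^{-2}d\log(dh)\log(1/\delta))$. Definitions are in Sections 2 and 5.

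### 1.1 Summary of contributions

We prove this result in the following stronger form.

**Theorem 1.1.** *Suppose that $\gamma<1$, that $\mathcal M$ is $(d,h)$-delineable, and that some mechanism in $\mathcal M$ earns $W(S)$ on $S$. A deterministic algorithm running in time $hT+h^{O(d)}$ finds $\widetilde M\in\mathcal M$ with*

$$\mathbb E[\mathsf{Rev}_{\widetilde M}(S_0)]\ \ge\ p^n\,W(S)\ \ge\ \beta\,W(S).$$

These hypotheses are among those of [2]. The proof does not use the welfare submodularity, winner monotonicity, or global VCG-like property also assumed there.

Section 3 contains the one new idea: the parameters always satisfy $k\gamma^{n-2}\ge1$, which forces $\beta\le p^n$. Section 4 deduces the revenue guarantee, along with the versions for a limited number of winners and for general distributions over markets. Section 5 computes the mechanism, which completes the proof. Appendix A treats two variations of the model and is not used in the main text.

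### 1.2 Related work

**Shrinking markets.** The model, the potential function $\varphi$, and the parameters $k$ and $\gamma$ are due to Balcan, Prasad, and Sandholm [2], whose proof is the only earlier one we know. They group markets into equivalence classes and choose at random among the optimal auctions of the classes with large potential. A sampling inequality for submodular functions [6] and Markov's inequality show that these classes occur often enough. An induction places every class in the winner diagram, whose degree and depth bound the number of relevant classes. We reuse their observation that the potential falls geometrically along a sequence of deletions, but we apply it to a single sequence. Earlier, Dobzinski and Uziely [4] showed that with one item and correlated values, the loss of the weakest bidder can cost a constant fraction of optimal revenue.

**Learning for auction design.** Delineability was introduced by Balcan, Sandholm, and Vitercik [3] to prove generalization bounds. The algorithm of [2] follows the learning-within-an-instance approach of [1]: it simulates many markets and searches the overlay of their hyperplane arrangements. Searching an arrangement is a standard method, and we use it too, on one market only.

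## 2 Problem formulation

**Combinatorial auctions.** Each bidder has a nonnegative, monotone valuation on bundles of finitely many items, with value zero for the empty bundle. As in [2], bidders are identified with their valuations, and $S$ is a set of $n\ge2$ of them. In particular, at most one bidder is *null*, meaning that she values every bundle at zero. This is our only use of distinctness, and Appendix A dispenses with it.

A *market* is a subset $A\subseteq S$, and $A-i$ denotes $A\setminus\{i\}$. Let $W(A)$ be the maximum welfare of an allocation to $A$. We assume $W(S)>0$, since otherwise there is nothing to prove. Let $\mathsf{win}(A)$ be the set of bidders who receive a nonempty bundle in a fixed optimal allocation to $A$. The function $W$ is monotone, and a winner could obtain her bundle if she were alone, so

$$W(A)\le\sum_{i\in\mathsf{win}(A)}W(\{i\}).\tag{1}$$

Mechanisms in $\mathcal M$ are truthful and individually rational, charge nonnegative payments, and can be run on every market. Their revenue thus satisfies $0\le\mathsf{Rev}_M(A)\le W(A)$.

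**Market uncertainty and richness.** The market $S_0$ contains each bidder independently with probability $p\in(0,1]$. The richness assumption of [2] is that for each market $A$, some $M\in\mathcal M$ has $\mathsf{Rev}_M(A)=W(A)$. Their benchmark $W_{\mathcal M}(S)$ is therefore $W(S)$. Theorem 1.1 needs richness only for $A=S$.

**Parameters.** Following [2], define

$$\omega(A)=\mathsf{win}(A)\cup\bigcup_{j\in A}\mathsf{win}(A-j),\qquad \varphi(A)=\frac1n\sum_{j\in S}W(A-j),$$

$$k=\max_{A\subseteq S}|\omega(A)|,\qquad \gamma=\max\left\{\frac{\varphi(A-i)}{\varphi(A)}:\ \varphi(A)>0,\ i\in\omega(A)\right\}.$$

The potential $\varphi$ is monotone because $W$ is. As in [2], we assume $\gamma<1$. If $\gamma=0$, logarithms to base $1/\gamma$ are read as $0$.

## 3 The promised fraction is exponentially small

The main text uses the following lemma only with $C=S$.

**Lemma 3.1.** *Let $C\subseteq S$ consist of $c\ge2$ bidders, at most one of whom is null. Then $k\gamma^{c-2}\ge1$, and consequently $\beta\le p^c$.*

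*Proof.* Choose $b\in C$ to maximize $w=W(\{b\})$. Then $\varphi(\{b\})=(1-1/n)w>0$. For every $j\in S$, the winners of $C-j$ lie in $\omega(C)-j$. By (1),

$$\varphi(C)\le\frac wn\sum_{j\in S}|\omega(C)-j|=|\omega(C)|\Big(1-\frac1n\Big)w\le k\,\varphi(\{b\}).\tag{2}$$

Now suppose $b\in A\subseteq C$ and $|A|\ge3$. The market $A-b$ contains a bidder who is not null, so it has a winner $i$. Then $i\ne b$ and $i\in\omega(A)$, so $\varphi(A-i)\le\gamma\varphi(A)$. Starting from $C$, make $c-2$ such deletions. The remaining market still contains $b$, so

$$\varphi(\{b\})\le\gamma^{c-2}\varphi(C)\le k\gamma^{c-2}\varphi(\{b\}).$$

This proves $k\gamma^{c-2}\ge1$. Hence $k^{\log_{1/\gamma}(4/p)}\ge(4/p)^{c-2}$, and $\beta\le p^2(p/4)^{c-2}\le p^c$. $\square$

For illustration, take the instance in Figure 1 of [2]: one item, values $1,2,4,8$, and $p=8/9$. Here $k=2$ and $\gamma=25/26$. Thus $\beta\approx10^{-12}$, while all four bidders participate with probability about $0.62$.

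## 4 The guarantee on preserved revenue

> **Mechanism $\widetilde M$.** Before collecting bids, choose any mechanism in $\mathcal M$ that maximizes revenue on the full market $S$. Run it on $S_0$.

The choice does not depend on the bids, so $\widetilde M$ is truthful.

**Theorem 4.1.** $\mathbb E[\mathsf{Rev}_{\widetilde M}(S_0)]\ge p^nW(S)\ge\beta W(S)$.

*Proof.* With probability $p^n$ we have $S_0=S$, and then the revenue is $W(S)$ by richness. Otherwise the revenue is nonnegative. The second inequality is Lemma 3.1. $\square$

### 4.1 Applications

Lemma 3.1 uses no property of welfare other than monotonicity and (1). Both still hold if $W$ is the best welfare achievable with at most $n_0$ winners. In that setting (2) can be replaced by

$$\varphi(S)\le W(S)\le n_0w\le2n_0\,\varphi(\{b\}).$$

So if $\mathcal M$ can extract this constrained optimum, Theorem 4.1 holds with $2n_0$ in place of $k$. This is Theorem 4.4 of [2].

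The lemma also applies when a winner's value depends on the whole allocation, provided losers have value zero and $W$ is submodular. In that case (1) follows from $W(A)=W(\mathsf{win}(A))$ and subadditivity.

### 4.2 General distributions over markets

Let $S_0$ have any distribution, with $\mathbb E[W(S_0)]=\mu W(S)>0$. This expectation is a sum of $2^n$ terms, so some market $A$ satisfies $\Pr[S_0=A]\,W(A)\ge2^{-n}\mu W(S)$. A mechanism that earns $W(A)$ on $A$ has at least this expected revenue.

This implies Theorem C.2 of [2]. Indeed, for $0<\eta\le1/2$, the inequality $k\gamma^{n-2}\ge1$ bounds the fraction of $W(S)$ promised there:

$$\frac{\eta\mu}{k^{1+\log_{1/\gamma}(1/(\eta\mu))}}\cdot\frac{\mu-2\eta\mu}{2(1-\eta\mu)}\le(\eta\mu)^{n-1}\,\frac\mu2\le2^{-n}\mu.$$

## 5 How to compute the auction

It remains to maximize revenue on one known market.

**Definition 5.1** ([3], as used in [2]). A class is *$(d,h)$-delineable* if its mechanisms are indexed by $\theta\in\mathbb R^d$ and, for each market $A$, there are at most $h$ hyperplanes such that $\mathsf{Rev}_\theta(A)$ is affine in $\theta$ on each of the open cells they bound.

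We take $h\ge2$. As in [2], reading off the revenue formulas carries no separate cost once the hyperplanes have been generated.

A *face* is a nonempty set obtained by specifying, for each hyperplane, whether a point lies on it, above it, or below it. Faces are convex and relatively open, and they partition $\mathbb R^d$. We use the standard fact that there are at most $(2h+1)^d$ faces (see [5]). One point of each can be listed in time $h^{O(d)}$: insert the hyperplanes one at a time, and test the three possible refinements of every current face by linear programming.

Definition 5.1 leaves revenue on the hyperplanes to the tie-breaking rule, so any exact optimization, including that of [2], needs a convention there. Ours is that revenue is convex on each face. This covers a fixed choice among the affine formulas on each face. It also covers ties broken in the seller's favor, where revenue is their maximum.

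**Theorem 1.1** (restated). *Under the hypotheses of Section 1.1, a mechanism $\widetilde M\in\mathcal M$ with $\mathbb E[\mathsf{Rev}_{\widetilde M}(S_0)]\ge p^nW(S)\ge\beta W(S)$ can be computed deterministically in time $hT+h^{O(d)}$.*

*Proof.* Generate the hyperplanes for $S$, list one point of each face, and return the listed point with the largest revenue on $S$. This takes time $hT+h^{O(d)}$. Some parameter earns the maximum possible revenue $W(S)$. A convex function that attains its maximum on a relatively open convex set is constant there, so the listed point of that parameter's face also earns $W(S)$. Now apply Theorem 4.1. $\square$

The tie-breaking convention plays no other role in this proof. Under any convention for which the cell-by-cell linear programs of [2] maximize revenue, one may instead solve those programs for the single market $S$, in the same time.

## 6 Conclusions and future research

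The guarantee of Balcan, Prasad, and Sandholm follows from one inequality among its own parameters. The same inequality shows that the guarantee is already met on the event that the market does not shrink. Their learning algorithm remains useful, since it approaches the best expected revenue in $\mathcal M$, which can be far larger than $\beta W(S)$. We claim no such property for $\widetilde M$.

Under their global VCG-like property, Lemma A.1 below shows that the best expected revenue is at least $p^kW(S)$, a bound independent of $n$. It would be interesting to know which auction classes preserve a fraction of $W(S)$ that depends on $p$ alone.

## A Variations on the model of Section 2

We recover the theorem of [2] in two further settings. In the first, valuations may repeat and several bidders may be null. In the second, $\gamma=1$ and is redefined as in Appendix C.1 of [2]. Both use Lemma 3.1 and the following routine sampling step. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

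**Sampling step.** *Suppose some mechanism in $\mathcal M$ earns $W(S)$ with probability at least $q$ on a market drawn from a distribution $D$. From $N=O(\varepsilon^{-2}d\log(dh)\log(1/\delta))$ samples, in time $NhT+(Nh)^{O(d)}$, one can find with probability $1-\delta$ a mechanism that earns $W(S)$ with probability at least $q-\varepsilon$.*

*Proof.* Let $E_\theta=\{A:\mathsf{Rev}_\theta(A)=W(S)\}$. As in [3], overlay the hyperplanes of any $t$ markets. On each of the at most $(2th+1)^d$ resulting faces, the revenue from each of these markets is convex and at most $W(S)$. It therefore equals $W(S)$ everywhere on the face or nowhere on it. Hence the VC dimension $V$ of the events $E_\theta$ satisfies $2^V\le(2Vh+1)^d$, which gives $V=O(d\log(dh))$.

By the uniform convergence theorem [7, Theorem 6.8], $O((V+\log(1/\delta))/\varepsilon^2)$ samples estimate the probabilities of all these events to within $\varepsilon/2$, with probability $1-\delta$. Compute $W(S)$ as in Section 5. Then list one point of each face of the sample's overlay, and return the point that earns $W(S)$ most often. $\square$

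### A.1 Several null bidders

If mechanisms treat a null bidder as absent, the proof in the main text applies with the null bidders ignored. For other classes we use the global VCG-like property in the form applied in the proof of Lemma 4.1 of [2]: all markets with the same set $\omega(A)$ share one revenue-maximizing mechanism. By richness, that mechanism earns $W(A)$ on each of them.

**Lemma A.1.** *Assume this property and $\gamma<1$. Then $\omega(S)$ contains no null bidder, and one mechanism earns $W(S)$ on every market containing $\omega(S)$.*

*Proof.* If $\omega(A)\subseteq B\subseteq A$, then $B$ retains the winners of $A$ and of every $A-j$. So $W(B)=W(A)$ and $\varphi(B)=\varphi(A)$. Together with $\gamma<1$, this shows that whenever $\varphi(A)>0$,

$$\omega(A)=\{i\in A:\varphi(A-i)<\varphi(A)\}.\tag{3}$$

In particular, $\omega(S)$ contains no null bidder.

Let $A\supseteq\omega(S)$, so that $W(A)=W(S)$ and $\varphi(A)=\varphi(S)$. If $i\in\omega(S)$, then $\varphi(A-i)\le\varphi(S-i)<\varphi(A)$. Otherwise $A-i\supseteq\omega(S)$, so $\varphi(A-i)=\varphi(A)$. By (3), $\omega(A)=\omega(S)$, and the mechanism shared by these markets earns $W(S)$ on all of them. $\square$

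Let $P$ be the set of bidders who are not null. Then $\beta\le p^{|P|}$ by Lemma 3.1, or by $\beta\le p^2$ if $|P|=1$. Let $D$ be the distribution of $S_0$ conditioned on $P\subseteq S_0$. By Lemma A.1, the sampling step applies with $q=1$. Run with accuracy $1/2$, it returns with probability $1-\delta$ a mechanism whose expected revenue on $S_0$ is at least

$$\tfrac12p^{|P|}W(S)\ge\tfrac12\beta W(S).$$

The running time is within the bound of [2].

### A.2 The case $\gamma=1$

Here Appendix C.1 of [2] redefines $\gamma$ as the largest of its defining ratios that is less than $1$. It also merges $A$ with $A-i$ whenever $\varphi(A-i)=\varphi(A)$, and takes merged markets to share an optimal mechanism. We adopt that convention and the assumption of [2] that $W$ is submodular. Then $\varphi$ is submodular too.

Choose an inclusion-minimal $C\subseteq S$ with $\varphi(C)=\varphi(S)$. Every market containing $C$ is reached from $S$ by deletions that preserve $\varphi$. Such deletions also preserve $W$. Indeed, if $\varphi(A-i)=\varphi(A)$, then $W(A-j-i)=W(A-j)$ for every $j\ne i$, and submodularity gives $W(A-i)=W(A)$. So one mechanism earns $W(S)$ whenever $C\subseteq S_0$.

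For $i\in A\subseteq C$, submodularity and minimality give

$$\varphi(A)-\varphi(A-i)\ge\varphi(C)-\varphi(C-i)>0.$$

Thus $C$ has no null bidder. Moreover, every deletion in the proof of Lemma 3.1 has ratio less than $1$, and so at most the redefined $\gamma$. That proof gives $\beta\le p^{|C|}$, an inequality that is trivial when $|C|=1$.

The sampling step, applied to the distribution of $S_0$ with $q=p^{|C|}$, now gives expected revenue at least $(\beta-\varepsilon)W(S)$. This is the guarantee of [2], whose sample size presupposes that revenues are scaled to $[0,1]$.
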